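# Binary Kernel Logistic Regression: a convex formulation with optimal sparsity for every kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel logistic regression (KLR) estimates class probabilities, but its solution involves every training point. A change of loss is known not to reconcile sparsity with probability estimation, and an ordinary $\ell_1$ penalty can leave the solution fully dense. We show that an $\ell_1$ penalty with *independent random weights* removes the conflict. For every kernel and training set, the exact minimizer of the resulting convex formulation uses, in expectation, a number of points at most eight times the effective dimension. Its objective value exceeds that of KLR by an amount of the order of the regularization term. We also determine, for every bounded kernel, the worst-case number of training points needed to represent class probabilities to a given accuracy. The formulation attains this number up to a factor depending only on the norm of the target. The proofs rest on a general sparsity theorem for randomly weighted $\ell_1$ penalties, which requires no condition on the design. The same theorem gives a compression method that obeys an exact law between sparsity and error, and a lasso that matches the worst-case error of best subset selection over the $\ell_1$ ball, up to logarithmic factors, for every matrix.

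## 1. Introduction

Logistic regression is a standard choice when a classifier has to report a probability along with a label. Kernel Logistic Regression (KLR) keeps this property and allows nonlinear decision boundaries. It can be trained by decomposition methods similar to those used for Support Vector Machines (SVMs) [2].

Its main drawback is the size of the trained model. A prediction requires one kernel evaluation for each training point with a nonzero coefficient, and in KLR no coefficient vanishes. Greedy selection [3] and sparsity penalties [4] have been used to reduce this cost for about twenty years. Recently, Consolo, Manno and Amaldi [1] proposed a convex formulation that combines good accuracy with substantial sparsity in experiments. They left a theory of the sparsity level to future work.

Behind these efforts is a general question. *How few training points can support accurate class probabilities, and can the solution of a convex training problem be that sparse?*

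In this work we answer both parts for every bounded kernel. The formulation differs from that of [1]. It adds to the KLR objective the term $\lambda\sum_i\sqrt{E_i}\,|\beta_i|$, where the $\beta_i$ are the expansion coefficients and the $E_i$ are independent exponential variables. No points are selected in advance and no coefficients are thresholded afterwards. We bound the sparsity and accuracy of the minimizer on every training set (Theorem 1), derive a testing guarantee (Theorem 3), and prove a matching lower bound (Theorem 4). The main tool is Theorem 2, which shows that random weights turn a bound on an $\ell_1$ penalty into a bound on the number of nonzero coefficients.

Section 2 recalls KLR and discusses previous work. Section 3 presents the formulation and the general theorem. Section 4 establishes optimality, and Section 5 gives two further applications. Section 6 contains concluding remarks. The proofs are in the appendices.

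## 2. Binary KLR and previous works on sparse kernel models

### 2.1. The model and its effective dimension

Let $\{(x_i,y_i)\}_{i\in I}$ be a training set, with $I=\{1,\dots,N\}$, $x_i\in\mathcal X$ and $y_i\in\{-1,1\}$. A feature map $\varphi$ into a separable Hilbert space defines the kernel $Ker(x,x')=\varphi(x)\cdot\varphi(x')$. We write $z_i=\varphi(x_i)$, $K_{ij}=z_i\cdot z_j$ and $g(\xi)=\log(1+e^\xi)$. KLR minimizes

$$P(\omega,b)=\frac12\|\omega\|^2+C\sum_{i\in I}g\big(-y_i(\omega\cdot z_i-b)\big).\tag{1}$$

The intercept $b$ is either fixed at zero, or free, in which case both labels are assumed to occur. We denote the minimizer by $(\omega^*,b^*)$ and the minimum by $P^*$.

A model $(\omega,b)$ gives the positive class at $x_i$ the probability $\pi_i=g'(\omega\cdot z_i-b)$. Let $\mathrm{KL}$ denote the Kullback–Leibler divergence between Bernoulli laws, which is the Bregman divergence of $g$. Since the gradient of $P$ vanishes at its minimizer,

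$$P(\omega,b)-P^*=\frac12\|\omega-\omega^*\|^2+C\sum_{i\in I}\mathrm{KL}(\pi_i^*\,\|\,\pi_i).\tag{2}$$

A bound on the objective therefore also controls the probabilities.

If $\mu_1,\dots,\mu_N$ are the eigenvalues of $K$, we define the effective dimension

$$\mathrm{df}=\sum_j\min\{1,C\mu_j/4\}.$$

It is within a factor two of the usual degrees of freedom $\operatorname{tr}K(K+\frac4C\mathrm{Id})^{-1}$.

### 2.2. Previous work on sparsity

One approach is to change the loss. For the standard convex margin losses, Steinwart [5] showed that label noise forces a positive limiting fraction of support vectors. Bartlett and Tewari [6] showed, for a family of such losses, that sparsity is lost exactly where probabilities can be estimated. The shifted logistic loss of [1] keeps all multipliers positive [1, Lemma 1]. Sparsity is obtained there by discarding those that reach a small auxiliary bound.

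A second approach uses a dedicated procedure to select the points. For KLR, sampling by approximate leverage scores preserves the statistical rate if the number of points exceeds the degrees of freedom by a logarithmic factor [7]. In least-squares approximation, spectral sparsification removes such factors [8, 9]. Sharp rates are also known for greedy algorithms [10, 11], and an SVM can be replaced by a classifier with $O(\|\omega\|^2)$ support vectors [12]. Short expansions are thus known to exist in many settings. These results do not make them the minimizers of a convex problem posed over all the points.

A third approach penalizes the coefficients, either during training [4] or afterwards [13]. The usual bounds on the support of an $\ell_1$-penalized solution require restricted eigenvalue conditions [14], which kernel matrices typically violate. Without such conditions, sparsity is obtained by greedy methods or by an additional sampling step [15]. Random penalty weights appear in the randomised lasso [16], where they serve variable selection under sparse eigenvalue assumptions. To our knowledge, they have not been shown to give optimal sparsity for arbitrary designs.

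## 3. A randomized sparsity-inducing approach for training binary KLR

### 3.1. A KLR formulation with random weights

Throughout the paper, $E_1,\dots,E_N$ are independent exponential variables of mean one, independent of the data. Given $\lambda>0$, we draw them once and solve

$$\min_{\beta,b}\quad\frac12\beta^\top K\beta+C\sum_{i\in I}g\big(-y_i((K\beta)_i-b)\big)+\lambda\sum_{i\in I}\sqrt{E_i}\,|\beta_i|.\tag{3}$$

The objective is a smooth convex function plus a separable one, so coordinate decomposition methods apply [17]. Let $(\hat\beta,\hat b)$ be a solution, and set $\hat\omega=\sum_i\hat\beta_iz_i$ and $S=\{i:\hat\beta_i\ne0\}$.

**Theorem 1.** *For every kernel, every training set and all $C,\lambda>0$, the solution of (3) is almost surely unique, and*

$$\mathbb E|S|\le4\,\mathrm{df}+\frac{48\|\omega^*\|^2}{C\lambda^2},\qquad
\mathbb E\,P(\hat\omega,\hat b)-P^*\le2\|\omega^*\|^2+\frac{C\lambda^2\,\mathrm{df}}{12}.$$

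In particular, let $B$ be a positive upper bound on $\|\omega^*\|$, and take $\lambda^2=12B^2/(C\,\mathrm{df})$. By (2),

$$\mathbb E|S|\le8\,\mathrm{df},\qquad
\mathbb E\,\frac1N\sum_{i\in I}\mathrm{KL}(\pi_i^*\,\|\,\hat\pi_i)\le\frac{3B^2}{CN}.\tag{4}$$

The quantity $B^2/(CN)$ is the scale of the regularization term per data point. There is no logarithmic factor, and the weights are identically distributed however uneven the leverage scores are.

### 3.2. Some properties of random weights

Theorem 1 follows from a result that is not specific to KLR. Let $a_1,\dots,a_N$ be arbitrary vectors in a Euclidean space, and write $A\beta=\sum_i\beta_ia_i$. Let $F(\beta)=\Phi(A\beta)$, where $\Phi$ is twice continuously differentiable, is bounded below, and satisfies $0\prec\nabla^2\Phi\preceq\mathrm{Id}$.

For each $i$, choose a continuously differentiable function $\Lambda_i:\mathbb R\to[0,\infty)$ with $\Lambda_i(0)=0$, $t\Lambda_i'(t)>0$ for $t\neq0$, and $\Lambda_i(t)\to\infty$ as $|t|\to\infty$. Define positive weights by $\Lambda_i(t_i^+)=\Lambda_i(-t_i^-)=E_i$, and consider

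$$\min_\beta\;F(\beta)+\Omega(\beta),\qquad
\Omega(\beta)=\sum_{i\in I}\big(t_i^+\max\{\beta_i,0\}+t_i^-\max\{-\beta_i,0\}\big).\tag{5}$$

The law of the weights enters the bounds through

$$\psi_i(t)=\frac1{\Lambda_i'(t)}\int_0^ts\Lambda_i'(s)\,ds,\qquad
\bar\Lambda_i(s)=\sup\{\Lambda_i(t):t\ne0,\ \psi_i(t)<s^2\},$$

where $\sup\emptyset=0$. For example, for $q\ge2$ the symmetric weights $\lambda E_i^{1/q}$ correspond to

$$\Lambda_i(t)=|t/\lambda|^q,\qquad\psi_i(t)=\frac{t^2}{q+1},\qquad\bar\Lambda_i(s)=\big(\sqrt{q+1}\,s/\lambda\big)^q.\tag{6}$$

**Theorem 2.** *Problem (5) has almost surely a unique solution $\hat\beta$. Let $S$ be its support and $u=-\nabla F(\hat\beta)$. Then*

$$\mathbb E|S|=\mathbb E\sum_{i\in I}\Lambda_i(u_i).\tag{7}$$

*Moreover, for every fixed subspace $V$ and every $\tau>0$, with $r_i=\operatorname{dist}(a_i,V)$,*

$$\mathbb E|S|\le2\dim V+2\sum_{i\in I}\bar\Lambda_i(\tau r_i)+\frac{\mathbb E\,\Omega(\hat\beta)}{\tau^2}.\tag{8}$$

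Neither $V$ nor $\tau$ appears in (5), so the same solution satisfies (8) for their best choice.

Identity (7) is a form of the sampling lemma of Gärtner and Welzl [18]. The main new statement is (8). Its proof integrates by parts in the weights. This is related in spirit to the use of Stein's lemma in the responses for the lasso [19], and to exponential perturbations in linear programming [20]. The uniqueness argument is modelled on [21].

### 3.3. Motivation for the random weights

Suppose that many more than $\dim V$ vectors are selected. Then some of them lie close to the span of the others, and the coefficient of such a vector is very sensitive to its own weight. Because the weight has a density, high sensitivity forces the coefficient to be large on average. A large support is therefore incompatible with a small expected penalty.

Equal weights do not have this effect. Take balanced labels, orthonormal vectors $e_0,\dots,e_N$, features $z_i=y_i(e_0+e_i)/\sqrt2$, and $C=c/N$ for a large constant $c$. Then $\mathrm{df}\le1+c/8$, and the vector $\omega=\sqrt2(\log c)e_0$ shows that $P^*\le1+\log^2c$.

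If all weights in (3) are equal, strict convexity and symmetry make $y_i\hat\beta_i$ independent of $i$. For every $\lambda$, the solution then either uses all $N$ points or is the zero model, whose objective value is $c\log2$. With random weights and $\lambda^2=12\|\omega^*\|^2/(C\,\mathrm{df})$, Theorem 1 gives $\mathbb E|S|\le8+c$ and $\mathbb E\,P(\hat\omega,\hat b)\le7(1+\log^2c)$, for arbitrarily large $N$.

## 4. Testing accuracy and optimality of the sparsity level

Assume now that the kernel is nonzero and that $Ker(x,x)\le1$. The Kolmogorov widths of a bounded set $\mathcal Z$ in a Hilbert space are

$$d_k(\mathcal Z)=\inf_{\dim V\le k}\ \sup_{z\in\mathcal Z}\operatorname{dist}(z,V).$$

For a norm bound $B>0$ and an accuracy $\varepsilon>0$, define

$$\kappa(\varepsilon)=\min_{k\ge0}\Big\{k+\frac{B^2\,d_k(\varphi(\mathcal X))^2}{\varepsilon}\Big\}.$$

This quantity turns out to be the worst-case number of points needed.

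Let the data be independent copies of $(x,y)$, and fix $b=0$. Suppose that the risk $\mathcal R(\omega)=\mathbb E\,g(-y\,\omega\cdot\varphi(x))$ has a minimizer $\omega^\circ$ with $\|\omega^\circ\|\le B$. When the logistic model is correct, the excess risk is the mean divergence between the true and the predicted probabilities.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\Sigma=\mathbb E\,\varphi(x)\otimes\varphi(x)$, and let $D>0$ satisfy

$$D\ge\sum_j\min\{1,B^2\sigma_j/\varepsilon\}.$$

Since $\sum_{j>k}\sigma_j\le d_k(\varphi(\mathcal X))^2$, the choice $D=\kappa(\varepsilon)$ is valid for every distribution.

**Theorem 3.** *There is a constant $c_B$, depending only on $B$, with the following property. If $N\ge c_BD/\varepsilon$, then for values of $C$ and $\lambda$ depending only on $B,N,D,\varepsilon$, the solution of (3) satisfies*

$$\mathcal R(\hat\omega)-\mathcal R(\omega^\circ)\le\varepsilon\qquad\text{and}\qquad|S|\le c_BD$$

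*with probability at least $0.9$.*

The converse holds for each individual kernel and for every way of constructing the model.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For every kernel as above, every $B>0$ and every $0<\varepsilon\le10^{-3}$, there are points $x_1,\dots,x_n\in\mathcal X$ and a vector $\omega^\circ$ with $\|\omega^\circ\|\le B$ such that every function $f=\sum_{j=1}^n\beta_jKer(x_j,\cdot)-b$ satisfying*

$$\frac1n\sum_{j=1}^n\mathrm{KL}\big(g'(\omega^\circ\cdot\varphi(x_j))\,\|\,g'(f(x_j))\big)\le\varepsilon$$

*has at least $\lfloor c\,\kappa(\varepsilon)\rfloor$ nonzero coefficients $\beta_j$.*

Draw $x$ uniformly from these points and $y$ from the model $\omega^\circ$. Whatever the sample size, every expansion over the training inputs with excess risk at most $\varepsilon$ needs $\lfloor c\,\kappa(\varepsilon)\rfloor$ terms. Formulation (3) uses at most $c_B\kappa(\varepsilon)$ terms, with probability at least $0.9$, for every admissible distribution. Its worst-case sparsity is therefore of optimal order.

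For a Matérn kernel of Sobolev order $s>p/2$ on $[0,1]^p$, the widths have order $k^{1/2-s/p}$, so $\kappa(\varepsilon)\asymp\varepsilon^{-p/(2s)}$. Formulation (3) then reaches excess risk $O(N^{-2s/(2s+p)})$ with $O(N^{p/(2s+p)})$ points. For a fixed Gaussian kernel on the same cube, as used in [1], the widths are $O(e^{-c'k^{1/p}})$ for some $c'>0$. In this case $O(\log^pN)$ points give excess risk $O(\log^p(N)/N)$.

## 5. Two further sparsity-inducing formulations

### 5.1. Compressing a trained model

Let $(\omega,b)$ be any model with $\|\omega\|\le B$ and training probabilities $\pi_i$. Its mean uncertainty is $\nu=\frac1N\sum_i\pi_i(1-\pi_i)\le\frac14$. For $T>0$, give each point a random error budget and solve

$$\min_v\;\frac12\|v\|^2\qquad\text{s.t.}\qquad\mathrm{KL}\big(\pi_i\,\|\,g'(v\cdot z_i-b)\big)\le TE_i\quad\forall i\in I.\tag{9}$$

Each constraint confines $v\cdot z_i$ to an interval. Thus (9) is a support vector regression problem with random tube widths. Let $\hat\pi_i$ be the probabilities of its solution and $S$ the set of active constraints. The solution is a linear combination of the $z_i$ with $i\in S$.

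**Theorem 5.** *For every $T>0$,*

$$\mathbb E\sum_{i\in I}\mathrm{KL}(\pi_i\,\|\,\hat\pi_i)=T\,\mathbb E|S|.$$

*If $0<\varepsilon\le1$ and $T=N\nu\varepsilon/\kappa(\varepsilon)$, then*

$$\mathbb E|S|\le3\kappa(\varepsilon),\qquad\mathbb E\,\frac1N\sum_{i\in I}\mathrm{KL}(\pi_i\,\|\,\hat\pi_i)\le3\nu\varepsilon.$$

This matches Theorem 4 with absolute constants. In addition, the error is proportional to $\nu$, so confident models are reproduced more accurately with the same number of points.

No selection of points made independently of the model gives this guarantee. Take $N$ orthonormal features, $b=B=\log N$, and $\omega=bz_j$ for an unknown index $j$. With $\varepsilon=1$, Theorem 5 gives at most $3\log^2N$ points and total divergence below $4$, in expectation. A model with the same intercept that omits $j$ incurs divergence at least $\frac12\log N-\log2$. A selection that ignores $j$ must therefore keep $(1-o(1))N$ points.

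### 5.2. The lasso with an arbitrary matrix

For a matrix $A$ with $N$ columns, the worst-case error of best subset selection over the $\ell_1$ ball is

$$\delta_k=\max_{\|\beta^\circ\|_1\le1}\ \min_{\|\beta\|_0\le k}\|A(\beta-\beta^\circ)\|.$$

**Theorem 6.** *There is an absolute constant $c$ with the following property. Let $N\ge8$, $k\ge1$ and $\delta_k>0$. There is $\lambda>0$ such that, for every $\beta^\circ$ with $\|\beta^\circ\|_1\le1$, the minimizer of*

$$\frac12\|A(\beta-\beta^\circ)\|^2+\lambda\sum_{i\in I}E_i^{1/\log N}|\beta_i|$$

*satisfies $\mathbb E\|\hat\beta\|_0\le c\,k\log N$ and $\mathbb E\|A(\hat\beta-\beta^\circ)\|^2\le c\,\delta_k^2\log N$.*

## 6. Concluding remarks

A single convex modification of KLR gives exact zeros and accurate probabilities, and for every bounded kernel its worst-case sparsity is of optimal order. The random weights are essential, since equal weights can select the whole training set where random ones select a bounded number of points.

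The results concern exact minimizers and the size of the trained model. We have not bounded the training time or carried out numerical experiments. The constants are not optimized, and the proof of Theorem 3 gives a factor $c_B$ that is exponential in $B$. Natural next steps are a decomposition algorithm whose cost reflects the small support, and an extension to multiclass KLR.

## Appendix A. Analysis of the random weights

We prove Theorem 2 through three lemmas.

Minimizers of (5) exist because $F$ is bounded below and $\Omega$ is coercive. By strict convexity of $\Phi$, they all have the same $A\beta$, and hence the same $u=-\nabla F(\beta)$. The optimality conditions are

$$-t_i^-\le u_i\le t_i^+,\qquad u_i=t_i^+\ \text{ if }\beta_i>0,\qquad u_i=-t_i^-\ \text{ if }\beta_i<0.\tag{A.1}$$

Together with the convexity of $F$, they give

$$\Omega(\hat\beta)=u\cdot\hat\beta,\qquad F(\hat\beta)+\Omega(\hat\beta)\le F(\beta)+u\cdot\beta\quad\text{for every }\beta.\tag{A.2}$$

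Call $i$ *tight* if $\Lambda_i(u_i)=E_i$. Call the weights *regular* if the minimizer is unique, its support is the set of tight indices, and the corresponding $a_i$ are linearly independent.

Let $c_i$ be the value of $-\partial_iF$ at a minimizer of (5) under the restriction $\beta_i=0$. It is well defined by the same strict convexity argument, and it does not depend on $E_i$.

**Lemma 1.** *At any minimizer, $\beta_i\ne0$ implies $c_i\beta_i>0$. Almost surely the weights are regular and, for every $i$,*

$$i\in S\iff E_i<\Lambda_i(c_i),\qquad\Lambda_i(u_i)=\min\{E_i,\Lambda_i(c_i)\}.$$

*Proof.* Let $\beta'$ be a restricted minimizer, and let $\Omega_i$ be the $i$-th term of $\Omega$. The vector with $-c_i$ in position $i$ and zeros elsewhere is a subgradient of $F+\Omega-\Omega_i$ at $\beta'$. Hence

$$(F+\Omega)(\beta)-(F+\Omega)(\beta')\ge\Omega_i(\beta_i)-c_i\beta_i.$$

The left side is nonpositive at a minimizer, which proves the first claim.

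If $E_i>\Lambda_i(c_i)$, then $\beta'$ satisfies (A.1). So $u_i=c_i$, the index $i$ is not tight, and every minimizer has $\beta_i=0$. If $E_i<\Lambda_i(c_i)$, a minimizer with $\beta_i=0$ would solve the restricted problem and give $u_i=c_i$, contradicting (A.1). So every minimizer has $\beta_i\ne0$, and $i$ is tight. The case of equality has probability zero.

For each $J\subseteq I$ indexing linearly dependent vectors, fix a nontrivial relation $\sum_{i\in J}\gamma_ia_i=0$. Since $u_i=-a_i\cdot\nabla\Phi(A\beta)$, we have $\sum_{i\in J}\gamma_iu_i=0$. If all indices in $J$ are tight, each $u_i$ equals $t_i^+$ or $-t_i^-$. For each choice of signs, this is a nontrivial linear relation between independent variables with densities, so it has probability zero. The tight vectors are thus almost surely linearly independent, and then $A\beta$ determines the minimizer. ∎

For $i\in S$, let $h_i$ be the distance from $a_i$ to the span of $\{a_j:j\in S\setminus\{i\}\}$. Equivalently, $h_i^{-2}=[(A_S^\top A_S)^{-1}]_{ii}$.

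**Lemma 2.** $\displaystyle\mathbb E\sum_{i\in S}\frac{\psi_i(u_i)}{h_i^2}\le\mathbb E\,\Omega(\hat\beta).$

*Proof.* Fix $i$ and condition on the $E_j$ with $j\ne i$. By Fubini's theorem, we may assume that the weights are regular for almost every $E_i$. If $c_i=0$, then $i\notin S$. We treat the case $c_i>0$, the other being symmetric.

By Lemma 1, every minimizer has $\beta_i\ge0$. The relevant weight is $t=t_i^+$, whose density is $p(t)=\Lambda_i'(t)e^{-\Lambda_i(t)}$. Choose a minimizer for each $t$, and let $\beta_i(t)$ be its $i$-th coordinate. Adding the optimality inequalities at $t$ and $t'$ gives $(t-t')(\beta_i(t)-\beta_i(t'))\le0$. Thus $\beta_i$ is nonnegative and nonincreasing, and

$$\beta_i(s)\ge\int_s^\infty-\beta_i'(t)\,dt.$$

Consider a regular value of $t$ with $i\in S$. The equalities in (A.1) form a system for $\beta_S$ whose Jacobian, up to sign, is $H=A_S^\top\nabla^2\Phi\,A_S$. It satisfies $0\prec H\preceq A_S^\top A_S$. By the implicit function theorem, the system has a continuously differentiable solution near $t$. The signs on $S$ and the strict inequalities outside $S$ persist, so this solution remains the unique minimizer. Therefore

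$$-\beta_i'(t)=[H^{-1}]_{ii}\ge h_i^{-2}.$$

Since $e^{-\Lambda_i}$ decreases on $(0,\infty)$, we also have $\int_0^ts\,p(s)\,ds\ge p(t)\psi_i(t)$. Tonelli's theorem now gives

$$\int_0^\infty s\,\beta_i(s)p(s)\,ds
\ge\int_0^\infty-\beta_i'(t)\int_0^ts\,p(s)\,ds\,dt
\ge\int_0^\infty\mathbf 1_{\{i\in S\}}\frac{\psi_i(t)}{h_i^2}\,p(t)\,dt.$$

The left side is the conditional expectation of $\Omega_i(\hat\beta_i)$, and $u_i=t$ when $i\in S$. Take expectations and sum over $i$. ∎

**Lemma 3.** *If the vectors $a_i$, $i\in S$, are linearly independent, then for every subspace $W$,*

$$|S|\le\dim W+\sum_{i\in S}\frac{\operatorname{dist}(a_i,W)}{h_i}.$$

*Proof.* Let $a_i^*$ be the dual basis in their span, so that $\|a_i^*\|=1/h_i$. The orthogonal projection onto this span is $\Pi=\sum_{i\in S}a_i\otimes a_i^*$. With $\Pi_W$ the orthogonal projection onto $W$,

$$|S|=\operatorname{tr}\Pi=\operatorname{tr}(\Pi_W\Pi)+\sum_{i\in S}a_i^*\cdot(a_i-\Pi_Wa_i).$$

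The first term is at most $\dim W$. Apply the Cauchy–Schwarz inequality to the others. ∎

*Proof of Theorem 2.* Uniqueness is part of Lemma 1. For every constant $L\ge0$,

$$\mathbb E\min\{E_i,L\}=1-e^{-L}=\mathbb P(E_i<L).$$

Apply this conditionally with $L=\Lambda_i(c_i)$ and use Lemma 1. Summing over $i$ gives (7).

For (8), let $Q=\{i:E_i\le\bar\Lambda_i(\tau r_i)\}$, so that $\mathbb E|Q|\le\sum_i\bar\Lambda_i(\tau r_i)$. If $i\in S\setminus Q$, then $\Lambda_i(u_i)=E_i>\bar\Lambda_i(\tau r_i)$, and hence $\psi_i(u_i)\ge\tau^2r_i^2$. It follows that

$$\frac{r_i}{h_i}\le\frac12+\frac{r_i^2}{2h_i^2}\le\frac12+\frac{\psi_i(u_i)}{2\tau^2h_i^2}.$$

Lemma 3 with $W=V+\operatorname{span}\{a_i:i\in Q\}$ gives

$$|S|\le\dim V+|Q|+\frac{|S|}2+\frac1{2\tau^2}\sum_{i\in S}\frac{\psi_i(u_i)}{h_i^2}.$$

Rearrange, take expectations and apply Lemma 2. ∎

## Appendix B. Analysis of the sparse KLR formulation

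We begin with the guarantee for a fixed training set.

*Proof of Theorem 1.* Work in the span of the $z_i$, which contains $\omega^*$. Put $Z\beta=\sum_i\beta_iz_i$ and $M=\mathrm{Id}+\frac C4ZZ^\top$. Let $e_j$ be an orthonormal eigenbasis of $ZZ^\top$, with eigenvalues $\mu_j>0$, and put $s_j=C\mu_j/4$.

Let $\tilde P(\omega)=\min_bP(\omega,b)$, or $\tilde P(\omega)=P(\omega,0)$ if the intercept is fixed. In the first case the minimum is attained and $\partial_b^2P>0$. So $\tilde P$ is smooth, and its Hessian is a Schur complement of that of $P$. In both cases $g''\le1/4$ gives $\nabla^2\tilde P\preceq M$, and convexity of $\tilde P-\frac12\|\cdot\|^2$ gives $\nabla^2\tilde P\succeq\mathrm{Id}$.

Thus (3) is an instance of (5), with $a_i=M^{1/2}z_i$, $\Phi=\tilde P\circ M^{-1/2}$, and $q=2$ in (6). This gives uniqueness. Set

$$m=\mathbb E|S|,\qquad G=\mathbb E\big[F(\hat\beta)-P^*+\Omega(\hat\beta)\big].$$

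Then $\mathbb E\,\Omega(\hat\beta)\le G\le F(0)-P^*<\infty$.

Let $V=\operatorname{span}\{e_j:s_j>1\}$ and $k=\dim V$. We have

$$\sum_ir_i^2=\sum_{j:\,s_j\le1}\mu_j(1+s_j)\le\frac8C(\mathrm{df}-k).$$

Inequality (8), with $\bar\Lambda_i(s)=3s^2/\lambda^2$ and $\tau^2=C\lambda^2/24$, yields

$$m\le2\,\mathrm{df}+\frac{24G}{C\lambda^2}.\tag{B.1}$$

By (7), $\mathbb E\|u\|^2=\lambda^2m$. For any fixed $\beta$, inequality (A.2) therefore gives

$$G\le F(\beta)-P^*+\lambda\sqrt m\,\|\beta\|\le F(\beta)-P^*+\frac{12}C\|\beta\|^2+\frac{C\lambda^2m}{48}.\tag{B.2}$$

Write $\omega^*=\sum_j\omega_je_j$ and choose $\beta=\sum_j\frac{s_j}{2+s_j}\frac{\omega_j}{\mu_j}Z^\top e_j$. Since $\nabla\tilde P(\omega^*)=0$ and $\nabla^2\tilde P\preceq M$,

$$F(\beta)-P^*+\frac{12}C\|\beta\|^2\le\sum_j\frac{2(1+s_j)+3s_j}{(2+s_j)^2}\,\omega_j^2\le\|\omega^*\|^2.$$

Substituting this and (B.1) into (B.2) gives $G\le\|\omega^*\|^2+C\lambda^2\mathrm{df}/24+G/2$. Hence $G\le2\|\omega^*\|^2+C\lambda^2\mathrm{df}/12$, which proves the bound on the objective. The bound on $m$ follows from (B.1). ∎

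The testing guarantee follows by a standard localization argument, in the style of [22].

*Proof of Theorem 3.* Fix $\eta>0$ and put $\rho=\eta/B^2$. Let $D'>0$ satisfy $D'\ge\sum_j\min\{1,\sigma_j/\rho\}$, and choose

$$C=\frac1{N\rho},\qquad\lambda^2=\frac{12B^2}{CD'}.$$

Write $\|v\|_N^2=\frac1N\sum_i(v\cdot z_i)^2$ and $\|v\|_\rho^2=v\cdot(\Sigma+\rho)v$. Let $\|\cdot\|_*$ be the norm dual to $\|\cdot\|_\rho$. Then $\mathbb E\|z_i\|_*^2=\operatorname{tr}\Sigma(\Sigma+\rho)^{-1}\le D'$.

*Step 1: a good event.* Let $\zeta$ be the gradient of the empirical risk at $\omega^\circ$. It is an average of independent centred vectors and $|g'|\le1$, so $\mathbb E\|\zeta\|_*^2\le D'/N$.

If $\|v\|_\rho^2\le\eta$, then $|v\cdot\varphi(x)|\le B$, and the square is $2B$-Lipschitz on $[-B,B]$. With independent uniform signs $\chi_i$, symmetrization and contraction give

$$\mathbb E\sup_{\|v\|_\rho^2\le\eta}\big(v\cdot\Sigma v-\|v\|_N^2\big)
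\le4B\sqrt\eta\;\mathbb E\Big\|\frac1N\sum_i\chi_iz_i\Big\|_*\le4B\sqrt{\eta D'/N}.$$

The supremum is nonnegative, so Markov's inequality applies to it as well as to $\|\zeta\|_*^2$. Using homogeneity in $v$, we obtain a constant $A_0=A_0(B)$ such that, for $N\ge A_0D'/\eta$, the event

$$\|\zeta\|_*<g''(5B)\sqrt\eta,\qquad\|v\|_N^2+\rho\|v\|^2\ge\tfrac12\|v\|_\rho^2\quad\text{for all }v\tag{B.3}$$

has probability at least $0.95$.

*Step 2: the dense solution.* Let $J(\omega)=P(\omega,0)/(CN)$. If $\omega^\circ$ and $\omega^\circ+\Delta$ both have norm at most $L$, Taylor's theorem gives

$$J(\omega^\circ+\Delta)-J(\omega^\circ)\ge\frac\rho2\|\Delta\|^2+\frac{g''(L)}2\|\Delta\|_N^2-\rho B\|\Delta\|-\|\zeta\|_*\|\Delta\|_\rho.\tag{B.4}$$

For $\|\Delta\|=4B$ we can take $L=5B$, and $\|\Delta\|_\rho\ge4\sqrt\eta$. On the event (B.3), the right side of (B.4) is then at least

$$\tfrac14g''(5B)\|\Delta\|_\rho^2-\|\zeta\|_*\|\Delta\|_\rho>0.$$

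Convexity of $J$ implies $\|\omega^*\|\le5B$.

*Step 3: the sparse solution.* Let $V$ be spanned by the eigenvectors of $\Sigma$ with $\sigma_j>\rho$. Then $\mathrm{df}\le\dim V+\frac C4\sum_i\operatorname{dist}(z_i,V)^2$, so $\mathbb E\,\mathrm{df}\le D'$.

Conditionally on data satisfying (B.3), Theorem 1 bounds the mean of $|S|$ by $4\,\mathrm{df}+100D'$. It bounds the mean objective gap by $(50+\mathrm{df}/D')B^2$. By Markov's inequality there is an absolute constant $A_1$ such that, with probability at least $0.9$, (B.3) holds together with

$$|S|\le A_1D',\qquad P(\hat\omega,0)-P^*\le A_1B^2.$$

On this event, (2) gives $\|\hat\omega\|\le L:=(5+\sqrt{2A_1})B$. Moreover $J(\hat\omega)\le J(\omega^\circ)+A_1\eta$. Applying (B.4) to $\Delta=\hat\omega-\omega^\circ$, we obtain

$$A_1\eta\ge\tfrac14g''(L)\|\Delta\|_\rho^2-2\sqrt\eta\,\|\Delta\|_\rho.$$

Hence $\|\Delta\|_\rho^2\le A_2\eta$ for some $A_2=A_2(B)\ge1$. Since $\nabla\mathcal R(\omega^\circ)=0$ and $g''\le1/4$, the excess risk is at most $A_2\eta$.

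Finally, take $\eta=\varepsilon/A_2$, $D'=A_2D$ and $c_B=\max\{A_0A_2^2,A_1A_2\}$. ∎

## Appendix C. The lower bound

We use the following case of the restricted invertibility theorem [23, Theorem 2]. *If $w_1,\dots,w_{8n}\in\mathbb R^{4n}$ satisfy $\sum_iw_iw_i^\top=\mathrm{Id}$, then some $n$ of them have Gram matrix at least $\frac18\mathrm{Id}$.*

The next lemma combines it with the classical maximal volume argument. Related links between widths, designs and kernel eigenvalues appear in [24, 25].

**Lemma 4.** *Let $\mathcal Z$ be a bounded subset of a Hilbert space, let $n\ge1$, and suppose that $d=d_{8n}(\mathcal Z)>0$. Then some $n$ elements of $\mathcal Z$ have Gram matrix at least $\frac{d^2}{32}\mathrm{Id}$.*

*Proof.* The supremum of the Gram determinants of $8n$ elements is finite and positive. Choose elements whose Gram matrix $\Gamma$ attains at least half of it. Let $W_i$ be the span of all but the $i$-th element, and let $h_i$ be the distance of that element from $W_i$.

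Replacing the $i$-th element by $z$ multiplies the determinant by $\operatorname{dist}(z,W_i)^2/h_i^2$. Hence $h_i^2\ge d^2/2$, and $\operatorname{tr}\Gamma^{-1}\le16n/d^2$. At least $4n$ eigenvalues of $\Gamma$ are therefore at least $d^2/4$. So $\Gamma\succeq\frac{d^2}4UU^\top$ for an $8n\times4n$ matrix $U$ with orthonormal columns. Apply restricted invertibility to the rows of $U$. ∎

*Proof of Theorem 4.* Write $\kappa=\kappa(\varepsilon)$, $n=\lfloor\kappa/2304\rfloor$ and $\ell=\lfloor n/100\rfloor$. We prove the bound $\ell=\lfloor\kappa/230400\rfloor$, and may assume that $\ell\ge1$.

Since $8n\le\kappa/2$, the definition of $\kappa$ gives $d_{8n}(\varphi(\mathcal X))^2\ge\kappa\varepsilon/(2B^2)$. Lemma 4 provides points $x_1,\dots,x_n$ whose kernel matrix is at least $\frac{\kappa\varepsilon}{64B^2}\mathrm{Id}$.

Put $a=6\sqrt\varepsilon\le1/4$. For each $\theta\in\{-1,1\}^n$, let $\omega_\theta$ be the vector of minimum norm with $\omega_\theta\cdot\varphi(x_j)=a\theta_j$ for all $j$. Then

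$$\|\omega_\theta\|^2\le\frac{64B^2na^2}{\kappa\varepsilon}\le B^2.$$

Associate with $f$ the pattern that equals $1$ where $f(x_j)>0$ and $-1$ elsewhere. The functions with fewer than $\ell$ nonzero coefficients lie in $\binom n{\ell-1}$ linear spaces of dimension at most $\ell$. By Sauer's lemma, each space produces at most $\sum_{j\le\ell}\binom nj$ patterns. As $\ell\le n/100$, the entropy bound for binomial sums shows that each of these two numbers is at most $e^{0.057n}$.

By Hoeffding's inequality, at most $2^ne^{-n/8}$ sign vectors are within Hamming distance $n/4$ of a given pattern. Since $2\cdot0.057<1/8$, some $\theta$ differs from every pattern in more than $n/4$ places. At each such place, Pinsker's inequality bounds the divergence from below by

$$2\big(g'(a)-\tfrac12\big)^2=\tfrac12\tanh^2(a/2)\ge a^2/9=4\varepsilon.$$

For $\omega^\circ=\omega_\theta$, every function with fewer than $\ell$ nonzero coefficients thus has average divergence greater than $\varepsilon$. ∎

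## Appendix D. Analysis of the two further formulations

*Proof of Theorem 5.* Project $\omega$ onto the span of the $z_i$. This preserves the scores $f_i=\omega\cdot z_i-b$ and does not increase the norm. In (5), take

$$a_i=z_i,\qquad\Phi(v)=\tfrac12\|v-\omega\|^2,\qquad\Lambda_i(t)=\mathrm{KL}\big(g'(f_i)\,\|\,g'(f_i-t)\big)/T.$$

With $v=A\hat\beta$, we have $u_i=(\omega-v)\cdot z_i$. Conditions (A.1) are then the KKT conditions of (9), with its constraints written as intervals. So $v$ solves (9). By Lemma 1, the support of $\hat\beta$ is almost surely the active set. The first claim is now (7). Also, by (A.2),

$$\Omega(\hat\beta)=(\omega-v)\cdot v\le B^2/4.$$

We next bound $\bar\Lambda_i$. On either half-line, $T\Lambda_i$ has the form $\phi(t)=g(f+t)-g(f)-g'(f)t$, with $t>0$ and $f=\pm f_i$. The ratio

$$\frac{\phi'(t)}{e^t-1}=\frac{e^f}{(1+e^f)(1+e^{f+t})}$$

decreases in $t$. Consequently,

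$$\psi_i(\pm t)\ge\frac{\int_0^ts(e^s-1)\,ds}{e^t-1}\ge\frac{t^2}{3+t}.$$

The last inequality holds because

$$(3+t)\int_0^ts(e^s-1)\,ds-t^2(e^t-1)=\sum_{j\ge4}\frac{(2j-3)t^j}{j!}\ge0.$$

For $0\le s\le1/2$, the condition $\psi_i(\pm t)<s^2$ therefore forces $t<2s\le1$. From $g''(f+t)\le e^tg''(f)$ we get $\phi(t)\le g''(f)(e^t-1-t)\le\frac34g''(f)t^2$ for $t\le1$. Hence

$$\bar\Lambda_i(s)\le3\pi_i(1-\pi_i)s^2/T\qquad\text{for }0\le s\le\tfrac12.$$

Let $k$ attain $\kappa=\kappa(\varepsilon)$, and write $d_k=d_k(\varphi(\mathcal X))$. By projection and compactness, the span of the $z_i$ contains a subspace $V$ with $\dim V\le k$ and $r_i\le d_k$ for all $i$. Take $\tau^2=B^2/(4\kappa)$. Then $\tau^2r_i^2\le\varepsilon/4\le1/4$, and (8) gives

$$\mathbb E|S|\le2k+\frac{6N\nu\tau^2d_k^2}T+\kappa=2k+\frac{3B^2d_k^2}{2\varepsilon}+\kappa\le3\kappa.$$

The bound on the divergence follows from the first claim. ∎

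*Proof of Theorem 6.* Put $n=\lceil5k\log(2N)\rceil$ and $\ell=8n$. Let $d$ be the $\ell$-th width of the set of columns of $A$. We first show that $d^2\le8\ell\delta_k^2$, and may assume that $d>0$.

Take the $n$ columns given by Lemma 4. A coefficient vector supported on them with $\|\beta\|_2\le n^{-1/2}$ has $\|\beta\|_1\le1$. The image of the $\ell_1$ ball therefore contains a centred Euclidean ball of squared radius $d^2/(32n)$ in an $n$-dimensional subspace $U$.

Let $w$ be a uniformly random unit vector in $U$, and let $W$ be the span of any $k$ columns. The projection of $w$ onto $W$ is no longer than its projection onto $\Pi_UW$, a subspace of $U$ of dimension at most $k$. With independent chi-squared variables, we obtain

$$\mathbb P\big(\|\Pi_Ww\|^2\ge\tfrac12\big)\le\mathbb P(\chi^2_k\ge\chi^2_{n-k})\le\mathbb E\,e^{(\chi^2_k-\chi^2_{n-k})/4}=3^{k/2}(2/3)^{n/2}<N^{-k}.$$

By a union bound, some unit vector of $U$ has squared distance at least $1/2$ from every such $W$. Thus $\delta_k^2\ge d^2/(64n)$, as claimed.

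We may therefore choose $V$ with $\dim V\le\ell$ and $r_i\le3\sqrt\ell\,\delta_k$ for all $i$. Set

$$q=\log N\ge2,\qquad R=3e\sqrt{(q+1)\ell}\,\delta_k,\qquad\tau=R/\ell,\qquad\lambda=R^2\ell^{-1-1/q}.$$

By (6) and $N=e^q$, we have $\sum_i\bar\Lambda_i(\tau r_i)\le(\tau R/\lambda)^q=\ell$.

Let $F(\beta)=\frac12\|A(\beta-\beta^\circ)\|^2$, $m=\mathbb E|S|$ and $G=\mathbb E[F(\hat\beta)+\Omega(\hat\beta)]$. Apply (A.2) at $\beta^\circ$, and then (7) with Jensen's inequality:

$$G\le\mathbb E\|u\|_q\le\lambda m^{1/q}=\frac{R^2}\ell\,(m/\ell)^{1/q}.$$

Inequality (8) now gives $m/\ell\le4+(m/\ell)^{1/q}$. Since $q\ge2$, this implies $m\le7\ell=O(k\log N)$. Finally,

$$\mathbb E\|A(\hat\beta-\beta^\circ)\|^2\le2G\le6R^2/\ell=54e^2(q+1)\,\delta_k^2.\qquad∎$$
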